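\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\BC}{\mathbb{BC}}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathbf e}
\newcommand{\sX}{\mathsf X}
\newcommand{\sW}{\mathsf W}
\newcommand{\sG}{\mathsf G}
\newcommand{\sE}{\mathsf E}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\Lap}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}

\title[BLMS algorithms without the $*$-conjugate]{The optimal speed of bicomplex and multicomplex LMS algorithms without the $*$-conjugate}
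\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The second bicomplex least mean square (BLMS) algorithm of Alpay, Diki and Vajiac avoids the $*$-conjugate, on which their first algorithm is built. We determine how far it can be improved by nonlinear gains that also avoid this conjugate. Consider $n$ weights, blocks of $m=o(n)$ samples, and a Gaussian input whose idempotent components have correlation $\rho$. Among gains with $\Delta\ge1$ poles per sample and arbitrary entire numerators, the best almost sure rate of convergence is
\[
\frac{1+o(1)}{n}\Big(\rho^2+(1-\rho^2)\frac{\Delta}{\Delta+n\log(n/m)}\Big).
\]
It is attained with the logarithmic derivative of a random polynomial. The first BLMS algorithm has rate asymptotic to $1/n$. For $m=1$ and fixed $\rho>0$, the second has rate asymptotic to $\rho^2/n$, and no gain with $o(n\log n)$ poles improves on it. The same law holds in the multicomplex case.
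\end{abstract}

\maketitle

\section{Introduction}

We study how much speed a least mean square (LMS) algorithm loses when it may not conjugate its input. The complex LMS algorithm of Widrow, McCool and Ball~\cite{WMB} moves the weights along the conjugate of the input vector. The bicomplex algebra has three conjugations, and Alpay, Diki and Vajiac~\cite{ADV} used two of them to obtain the learning rules
\begin{equation}\label{two}
\sW_{\ell+1}=\sW_\ell+2\mu\,\sE_\ell\,\sX_\ell^*,
\qquad
\sW_{\ell+1}=\sW_\ell+2\mu\,\sE_\ell\,\overline{\sX_\ell}.
\end{equation}
They expect a gain in speed, but do not analyse convergence. Their own gradient operator $\nabla_{\sX^*}$ separates the two rules, since it annihilates $\overline{\sX}$ and not $\sX^*$. It also annihilates every analytic expression in $\sX$, $\overline{\sX}$ and $\sX^\dagger$. This leaves a large supply of normalized and nonlinear variants of the second rule, and we ask how fast the best one is.

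The answer depends on the number of poles. We find it to first order in Theorems~\ref{limit} and~\ref{attain}, which give a lower bound on the learning time and a matching algorithm. For instance, on white input the first rule in~\eqref{two} divides the squared error by $e$ in about $n$ samples, and the second diverges. The best variant of the second with $\Delta\ge1$ poles needs
\[
(1+o(1))\Big(n+\frac{n^2\log n}{\Delta}\Big)
\]
samples. Thus $n\log n$ poles buy half the speed of the first rule.

Several lines of earlier work are related to this question. The Gaussian moment analysis of LMS is classical~\cite{FW}, and the difference between its almost sure and mean-square behaviour is discussed in~\cite{NS}. Douglas and Meng~\cite{DM} optimized over nonlinear functions of the input, with no analyticity constraint, and arrived at normalized LMS rules. Each component of the second BLMS algorithm is a Kaczmarz method with mismatched adjoint. For a given mismatch, Lorenz, Rose and Sch\"opfer~\cite{LRS} found conditions for the convergence of such methods in mean and in mean square. These criteria do not reach our problem, since on white input no rule in our class converges in mean square (Proposition~\ref{meansquare}). Linear solvers with no access to the adjoint are constructed in~\cite{LST} and bounded from below in~\cite{CEMMU}. There the access to the data is restricted, while here the data are fully visible and the arithmetic is restricted. The closest analogue we know is in root finding: generally convergent purely iterative rational algorithms do not exist in degree four or more~\cite{McM}, but do exist once conjugation is allowed~\cite{SS}. We know of no earlier bound on the speed of an adaptive filter in terms of the poles of its gain.

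The proofs borrow three ideas. The use of subharmonicity to bound Lyapunov exponents from below is due to Herman~\cite{Her}. To allow poles we use the length--area method and a weighted form of Nevanlinna's first main theorem, see~\cite{Hay}. The resulting inequality, Theorem~\ref{key}, measures how well a meromorphic map can imitate $\bar z$; for approximation of $\bar z$ without poles see~\cite{FKh}. Finally, our algorithm is suggested by the known fact that $F'/F-\bar z$ is stationary when $F$ is the Gaussian entire function, see~\cite{SWY} and the references there.

Section~\ref{sec:gains} introduces the class of learning rules. Section~\ref{sec:main} states the results, and Section~\ref{sec:multi} carries them over to multicomplex numbers. The longer arguments come last. Appendix~A reduces the problem to one complex component, Appendix~B proves the inequality for meromorphic maps, and Appendix~C proves the two main theorems.

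\section{Bicomplex gains without the $*$-conjugate}\label{sec:gains}

\subsection{The bicomplex algebra and the input}

The algebra $\BC$ consists of the numbers $\sZ=z_1+\mathbf j z_2$, where $z_1,z_2\in\C=\C(\mathbf i)$ and $\mathbf j$ is a second, commuting, imaginary unit. With $\e_{1,2}=(1\pm\mathbf{ij})/2$ and $\lambda_{1,2}=z_1\mp\mathbf i z_2$ we have $\sZ=\lambda_1\e_1+\lambda_2\e_2$. Sums, products and quotients are computed separately in the two \emph{components} $\lambda_1,\lambda_2$. The conjugates are
\[
\sZ^*=\overline{\lambda_1}\e_1+\overline{\lambda_2}\e_2,\qquad
\overline{\sZ}=\overline{\lambda_2}\e_1+\overline{\lambda_1}\e_2,\qquad
\sZ^\dagger=\lambda_2\e_1+\lambda_1\e_2,
\]
and the $*$-gradient of~\cite{ADV} is formed from the operators $\partial_{\overline{\lambda_1}}\e_1+\partial_{\overline{\lambda_2}}\e_2$.

We call a complex random variable, vector or matrix \emph{standard} if its entries are independent with density $\pi^{-1}e^{-|z|^2}$. The Hermitian transpose of a complex matrix $A$ is written $A^H$.

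The input arrives in independent blocks $\sX_\ell\in\BC^{n\times m}$, whose columns are $m<n$ samples. The setting of~\cite{ADV} is $m=1$. The entries are independent copies of $z_1+\mathbf j z_2$, where $z_1,z_2$ are independent centred circular Gaussians with
\[
\E|z_1|^2=\frac{1+\rho}2,\qquad \E|z_2|^2=\frac{1-\rho}2,\qquad 0\le\rho\le1 .
\]
The components of $\sX=X_1\e_1+X_2\e_2$ are then standard matrices, and corresponding entries have correlation $\rho$. The case $\rho=0$ is white bicomplex noise, and $\rho=1$ is a complex input. We put $\omega=\sqrt{1-\rho^2}$.

\subsection{Learning rules and their poles}

The desired output is $\sX_\ell^T\sW^\circ$ for an unknown $\sW^\circ\in\BC^n$, so the error is $\sE_\ell=\sX_\ell^T(\sW^\circ-\sW_\ell)$.

\begin{definition}[Learning rule and rate]
A learning rule is a recursion
\[
\sW_{\ell+1}=\sW_\ell+\sG_\ell\,\sE_\ell ,
\]
where the gain $\sG_\ell\in\BC^{n\times m}$ is a fixed measurable function of $\sX_\ell$ and of a random seed, and $\E\log^+\|\sG_\ell\|<\infty$. The seeds are independent, identically distributed, and independent of the input. With $\mathsf M_\ell=I-\sG_\ell\sX_\ell^T$, the rate of the rule is
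\[
r=-\lim_{\ell\to\infty}\frac1{\ell m}\log\|\mathsf M_\ell\cdots\mathsf M_1\|^2 .
\]
\end{definition}

By the theorem of Furstenberg and Kesten~\cite{FK}, this limit exists almost surely and equals the limit of the expectations. Since $\sW_{\ell+1}-\sW^\circ=\mathsf M_\ell(\sW_\ell-\sW^\circ)$, the number $r$ is the exponential rate, per sample, at which the squared weight error decays from the worst initial weight.

\begin{definition}[$*$-free rule]\label{free}
A rule with gain $\sG=G_1\e_1+G_2\e_2$ is $*$-free if, for $k=1,2$,
\[
G_k=h_k(X_k)/P_k(X_k).
\]
Here $h_k$ is an entire matrix-valued function, $P_k$ is a scalar polynomial with $P_k(X_k)\neq0$ almost surely, and the coefficients of both may depend measurably on the other component of $\sX$ and on the seed. The rule has at most $\Delta$ poles per sample if $\E\deg P_k\le m\Delta$ for each $k$.
\end{definition}

Thus $\nabla_{\sX^*}\sG=0$ away from the poles, and $\deg P_k$ bounds the number of poles of $G_k$ on a generic complex line. The degree of the numerator is not restricted.

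\begin{example}
A quotient $\mathsf A(\sX,\overline{\sX},\sX^\dagger)/\mathsf Q(\sX,\overline{\sX},\sX^\dagger)$ of an everywhere convergent power series by an almost surely invertible polynomial has the required form. The second BLMS algorithm has $G_1=2\mu\overline{X_2}$, so it is $*$-free with no poles. The first has $G_1=2\mu\overline{X_1}$, and it is not $*$-free when $\rho<1$.
\end{example}

\section{The speed of bicomplex LMS algorithms}\label{sec:main}

We write $o(1)$ for a quantity that tends to zero as $n/m\to\infty$, uniformly in $\rho\in[0,1]$, in $\Delta\ge0$ and in the rule. Set
\[
L=\log\frac nm,\qquad \Theta=\rho^2+(1-\rho^2)\frac{\Delta}{\Delta+nL}.
\]

\subsection{The speed limit}

Our main result is the following. It is proved in Appendix~C.

\begin{theorem}[Speed limit]\label{limit}
Every $*$-free rule with at most $\Delta$ poles per sample has rate
\[
r\le(1+o(1))\frac{\Theta}{n}+\frac1{n^3}.
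\]
The bound holds for each of the two components separately.
\end{theorem}

The term $n^{-3}$ is absorbed by the first term when $\Delta\ge1$, and also when $\rho$ is bounded away from zero.

\subsection{An optimal algorithm}

The Kostlan polynomial~\cite{Kos} of degree $d$ in the $nm$ entries of a matrix $Z$ is
\[
P(Z)=\sum_{|\alpha|=d}\binom d\alpha^{1/2}\zeta_\alpha Z^\alpha ,
\]
where the $\zeta_\alpha$ are independent and standard. We write $\nabla P$ for the $n\times m$ matrix of its partial derivatives. Both can be evaluated at bicomplex arguments.

\begin{definition}[Kostlan gain]
For $\rho<1$ and $d\ge nm$ put $\delta=nm/d$ and $\gamma=1/(1+\delta L)$. The Kostlan gain of degree $d$ is
\begin{equation}\label{kostlan}
\sG=\frac1n\Big(\rho\,\overline{\sX}+\omega\gamma\delta\,\frac{\nabla P(\sZ)}{P(\sZ)}\Big),
\qquad \sZ=\frac{\sX-\rho\,\sX^\dagger}{\omega},
\end{equation}
where $P$ is drawn afresh for each block.
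\end{definition}

The first term is the gain of the second BLMS algorithm with $2\mu=\rho/n$. We also prove the next result in Appendix~C.

\begin{theorem}[The limit is attained]\label{attain}
The gain $\rho\overline{\sX}/n$ has rate at least $(1-o(1))\rho^2/n$. For $\rho<1$, the following $*$-free rules have at most $\Delta$ poles per sample and rate at least $(1-o(1))\Theta/n$:
\begin{enumerate}
\item if $\Delta\ge n$, the Kostlan gain of degree $\lfloor m\Delta\rfloor$;
\item if $\Delta<n$, the Kostlan gain of degree $nm$ with probability $\Delta/n$, and the gain $\rho\overline{\sX}/n$ otherwise.
\end{enumerate}
\end{theorem}

\subsection{Consequences for the two BLMS algorithms}

\begin{corollary}\label{cor}
Let $m=1$.
\begin{enumerate}
\item The first BLMS algorithm with $2\mu=1/n$ has rate $(1+o(1))/n$, and no learning rule is asymptotically faster.
\item For fixed $\rho>0$, the second BLMS algorithm with $2\mu=\rho/n$ has rate asymptotic to $\rho^2/n$. It is asymptotically optimal among $*$-free rules with $o(n\log n)$ poles per sample.
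\item For fixed $\rho<1$, $*$-free rules can asymptotically match the rate $1/n$ if and only if $\Delta/(n\log n)\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
When $\rho=1$ we have $X_1=X_2$, so every gain is $*$-free and the two rules in~\eqref{two} coincide. For any $\rho$, one component of an arbitrary rule is an instance of this case, if we regard the part of the other component that is independent of it as a seed. Theorems~\ref{limit} and~\ref{attain} with $\rho=1$ therefore give (1). Statements (2) and (3) follow from the same theorems and the formula for $\Theta$.
\end{proof}

On white input, poles are needed for any exponential convergence, and the almost sure rate cannot be replaced by a mean-square rate.

\begin{proposition}\label{meansquare}
Let $\rho=0$ and $m<n$. Let $\Pi_\ell=M_\ell\cdots M_1$ be one component of $\mathsf M_\ell\cdots\mathsf M_1$.
\begin{enumerate}
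\item A $*$-free rule without poles has $r\le0$. The second BLMS algorithm has $r<0$ for every $\mu>0$.
\item Every $*$-free rule has $\E\|\Pi_\ell\|^2\ge1$ for all $\ell$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $M=I-GX^T$ with $G=h(X)/P(X)$. Here $(h,P)$ is independent of $X$.

(1) Without poles, and given the coefficients, $\log\|\Pi_\ell\|$ is plurisubharmonic in the inputs and vanishes when they all vanish. Its Gaussian mean is therefore nonnegative. For the second BLMS algorithm and a unit vector $y$ we have $y^HM^Ty=1-2\mu\zeta\zeta'$, with $\zeta,\zeta'$ independent and standard. Jensen's formula gives $\E\log|M^Ty|\ge\E\log^+|2\mu\zeta\zeta'|>0$, and Proposition~\ref{onestep} applies.

(2) We may assume that $\ell\ge1$ and $\E\|\Pi_\ell\|^2<\infty$. By independence, the columns of $\Pi_{\ell-1}$ lie almost surely in the subspace $\{v:\E|Mv|^2<\infty\}$. For fixed $y\ne0$ we have $\Pi_{\ell-1}^Ty\ne0$ almost surely, because $M^Ty\in y+\operatorname{range}X$ and $m<n$. So this subspace is $\C^n$.

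For almost every $(h,P)$, the function $GX^T$ is thus locally square integrable and holomorphic off a hypersurface, and hence entire. It follows that $G$ is holomorphic where $X$ has rank $m$. The remaining set has codimension $n-m+1\ge2$, so $G$ is entire. (For these two removability theorems see~\cite{Dem}.) The mean value property gives $\E M=I$, and so $\E\Pi_\ell=I$.
\end{proof}

The Kostlan gain settles the constant, but it is expensive to evaluate. On white input, two deterministic rules that cost $O(n)$ operations per sample come within a factor $2+o(1)$ of the speed limit. The proof is in Appendix~C.

\begin{proposition}\label{simple}
Let $\rho=0$, $m=1$ and $\mu=1/(2n\log n)$.
\begin{enumerate}
\item The normalized second BLMS gain $\mu\overline{\sX}/(\sX^T\overline{\sX})$ has one pole per sample and rate at least $(1-o(1))/(2n^2\log n)$.
\item The gain whose entries are $\mu$ times the reciprocals of the entries of $\sX$ has $n$ poles per sample and rate at least $(1-o(1))/(2n\log n)$.
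\end{enumerate}
\end{proposition}

\begin{remark}
Some restriction on the block length is necessary. With one pole per sample and white input, Theorem~\ref{limit} gives $r=o(n^{-2})$ whenever $m=o(n)$. If $m=n$ were allowed, the gain $(\sX^T)^{-1}$ would also have one pole per sample, by Cramer's rule, and it would find $\sW^\circ$ from a single block.
\end{remark}

\section{The speed of multicomplex LMS algorithms}\label{sec:multi}

The multicomplex algebra $\BC_p$ splits into $2^{p-1}$ complex idempotent components. The $*$-conjugate of~\cite{ADV} conjugates each of them. Definition~\ref{free} carries over: $G_k=h_k(X_k)/P_k(X_k)$, where the coefficients may now depend on all components other than $X_k$.

We assume that the entries of the input are independent, and that the components of each entry form a centred circular Gaussian vector with the same positive definite covariance matrix $\Sigma$.

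\begin{theorem}[Multicomplex speed limit]
Define $\Theta$ using
\[
\rho^2=\min_k\rho_k^2,\qquad \rho_k^2=1-\frac1{\Sigma_{kk}(\Sigma^{-1})_{kk}} .
\]
The supremum of the rates of $*$-free rules with at most $\Delta$ poles per sample lies between $(1-o(1))\Theta/n$ and $(1+o(1))\Theta/n+n^{-3}$, uniformly in $p$ and $\Sigma$.
\end{theorem}

\begin{proof}
Rescaling $X_k$ and $G_k$ by reciprocal factors, we may assume $\Sigma_{kk}=1$. Gaussian regression on the other components gives $X_k=\rho_kY+(1-\rho_k^2)^{1/2}Z$. Here $Y$ and $Z$ are standard, $Y$ is a function of the other components (or of the seed, if $\rho_k=0$), and $Z$ is independent of them. This is the complex problem~\eqref{model} below, for which both bounds are proved in Appendix~C. The gains $G_k$ can be chosen separately, the rate is the least of the rates of the components, and $\Theta$ increases with $\rho$.
\end{proof}

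Our results concern independent Gaussian samples, noiseless outputs, and rules that carry only the weights from one block to the next. It would be interesting to treat tapped delay lines and rules with further internal state, and to describe the transition as $m/n$ approaches $1$.

\appendix

\section{The complex problem}

Take one component of a $*$-free rule, say the first, and write $X=X_1$, $Y=X_2$. Then $X=\rho Y+\omega Z$, where $Z$ is standard and independent of $Y$ and of the seed. Substituting this in $h_1$ and $P_1$, we arrive at
\begin{equation}\label{model}
M=I-GX^T,\qquad X=\rho Y+\omega Z,\qquad G=h(Z)/P(Z).
\end{equation}
Here $Y,Z$ are standard $n\times m$ matrices, $h$ is entire, $P$ is a nonzero polynomial with $\E\deg P\le m\Delta$, and $(Y,h,P)$ is independent of $Z$. For independent copies $M_\ell$ of $M$ and $\Pi_\ell=M_\ell\cdots M_1$, put
\[
\lambda=\lim_{\ell\to\infty}\ell^{-1}\E\log\|\Pi_\ell\|^2 .
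\]
The rate of the component is $-\lambda/m$, and $r$ is the smaller of the two component rates.

\begin{proposition}\label{onestep}
Let $a\in\mathbb R$.
\begin{enumerate}
\item If, in some norm on $\C^n$, $\E\log\|M^Ty\|^2\ge a$ whenever $\|y\|=1$, then $\lambda\ge a$.
\item If $\E\log|Mv|^2\le a$ for every Euclidean unit vector $v$, then $\lambda\le a$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (1), successive conditioning gives $\E\log\|M_1^T\cdots M_\ell^Ty\|^2\ge a\ell$. In (2) it gives $\E\log|\Pi_\ell v|^2\le a\ell$. The average of $\log|\Pi_\ell v|^2$ over the unit sphere is at least $\log\|\Pi_\ell\|^2$ minus a constant depending only on $n$.
\end{proof}

We also need to know the cost of dividing by a standard variable $\zeta$. Let $J(u)=u+u\log(1+1/u)$, an increasing function with $J(0)=0$. The variable $|\zeta|^2$ stochastically dominates a uniform variable on $[0,1]$. Hence
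\begin{equation}\label{J}
\E\log\Big(1+\frac u{|\zeta|^2}\Big)\le\int_0^1\log\Big(1+\frac ut\Big)dt\le J(u).
\end{equation}
Suppose that $Mv=v'+v''/\zeta$, where $\zeta$ is independent of $(v',v'')$ and $\E\langle v',v''\rangle=0$. Jensen's inequality conditional on $\zeta$, followed by~\eqref{J}, gives
\begin{equation}\label{ab}
\E\log|Mv|^2\le\alpha-1+J(\beta/\alpha),\qquad \alpha=\E|v'|^2,\quad\beta=\E|v''|^2 .
\end{equation}

\section{An inequality for meromorphic maps}

On $\C^m$ let $\Lap=\sum_j\partial_j\bar\partial_j$, let $g(z)=\pi^{-m}e^{-|z|^2}$, and let $z$ have density $g$. For a nonzero polynomial $P$, the distribution $\Lap\log|P|^2$ is a positive measure carried by $\{P=0\}$. We set
\[
\sigma(P)=\int g\,\Lap\log|P|^2=\E\big[(|z|^2-m)\log|P(z)|^2\big].
\]
In one variable this is the sum of $e^{-|a|^2}$ over the zeros $a$ of $P$.

\begin{proposition}\label{degree}
In any number of variables, $0\le\sigma(P)\le\deg P$.
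\end{proposition}

\begin{proof}
The first expression for $\sigma(P)$ is nonnegative. Let $f(t)=\E\log|P(\sqrt t\,z)|^2$. Differentiating the Gaussian density gives $f'(1)=\sigma(P)$. Jensen's formula on the complex lines through the origin gives $f(t)-f(1)\le(\deg P)\log t$ for $t\ge1$.
\end{proof}

For $x,F\in\C^m$ and $N>0$ we have $1\le|1-x^TF|+|x||F|$. By Cauchy--Schwarz,
\begin{equation}\label{trivial}
\log\big(|1-x^TF|^2+N|F|^2\big)\ge-\log\big(1+|x|^2/N\big).
\end{equation}
Equality holds for $F=\bar x/(N+|x|^2)$. The next theorem limits how much of this decrease a meromorphic $F$ can achieve.

\begin{theorem}\label{key}
For each $\eps\in(0,1)$ there is $C_\eps$ with the following property. Let $N\ge C_\eps m$, $c\in\C^m$ and $0\le\omega\le1$. Let $F=h/P$, where $h:\C^m\to\C^m$ is entire and $P$ is a nonzero polynomial. Put $\sigma=\sigma(P)$, $x=c+\omega z$ and
\[
\Phi=\log\big(|1-x^TF(z)|^2+N|F(z)|^2\big).
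\]
Then
\[
\E\Phi\ge-\frac{1+\eps}{N}\Big(|c|^2+\omega^2\frac{m\sigma}{\sigma+m\log(N/m)}\Big)-\frac1{N^4}.
\]
\end{theorem}

\begin{proof}
If $|c|^2\ge m/\eps$, then~\eqref{trivial} gives $\E\Phi\ge-(|c|^2+m)/N$, which suffices. So assume $|c|^2<m/\eps$. In this proof $C$ denotes constants depending only on $\eps$, and $o(1)$ refers to $N/m\to\infty$ with $\eps$ fixed, uniformly in everything else. Put
\[
R^2=2m+20\log N+1,\qquad \nu=N/R^2,\qquad \eta=1/\log\nu,
\]
\[
s_0=\frac{R^2}{\eta^2N^2},\qquad s_1=\frac\eta N,\qquad \Lambda=\log\frac{s_1}{s_0}=\log(\eta^3\nu).
\]
Since $2\le R^2/m\le23+20\log(N/m)$, we have $\nu\to\infty$ and
\begin{equation}\label{scales}
\Lambda=(1+o(1))\log\frac Nm,\qquad R\sqrt{s_0}=o(1),\qquad \frac{R}{N\sqrt{s_0}}=\eta=o(1).
\end{equation}
Let $B=\{|z|\le R\}$, so that $|x|\le CR$ on $B$. Write
\[
s=|F|^2,\qquad k=\log(1+Ns)\ge\frac{Ns}{1+Ns},\qquad K=\E[k\mathbf 1_B].
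\]
The number $K$ is finite because $\log|P|$ is locally integrable. Let $\theta(t)$ equal $1$ for $t\le R^2-1$, equal $0$ for $t\ge R^2$, and be linear in between. We abbreviate $\theta(|z|^2)$ to $\theta$.

\smallskip
\emph{Step 1: only small values of $F$ can help.}
Let $u=2\Re(x^TF)/(1+Ns)$. On $B$ we have $|u|\le CR/\sqrt N=o(1)$, so
\[
\Phi\ge k+\log(1-u)\ge k-u-u^2,\qquad u^2\le\frac{CR^2s}{1+Ns}\le\frac{Ck}\nu .
\]
Where $s\le s_0$ we have $|u-2\Re(x^TF)|\le CR\sqrt{s_0}\,k$. Where $s>s_0$ we have
\[
|u|\le\frac{CR\,s}{\sqrt{s_0}\,(1+Ns)}\le C\eta k .
\]
By~\eqref{scales} it follows that, on $B$,
\[
\Phi\ge(1-o(1))k-2\Re(x^TF)\mathbf 1_{s\le s_0},
\]
and that the last term has modulus at most $1$.

Markov's inequality for $e^{|z|^2/2}$ shows that $|z|^2>R^2-1$ has probability at most $2^me^{-(R^2-1)/2}\le N^{-10}$. Inserting the factor $\theta$ in the last term therefore costs at most $N^{-10}$. By~\eqref{trivial} and Cauchy--Schwarz, the complement of $B$ contributes at least $-N^{-5}$ to $\E\Phi$, because $\E|x|^4\le Cm^2\le N^2$. Thus
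\begin{equation}\label{step1}
\E\Phi\ge(1-o(1))K-2\big(|c||a_0|+\omega|a_1|\big)-N^{-4},
\end{equation}
where
\[
a_0=\E[\theta F\mathbf 1_{s\le s_0}]\in\C^m,\qquad a_1=\E[\theta\,z^TF\mathbf 1_{s\le s_0}]\in\C .
\]

\smallskip
\emph{Step 2: the cost at small values.}
Let $A=\{P\neq0,\ s_0<s<s_1\}$ and
\[
V_0=\E[s\mathbf 1_B\mathbf 1_{s\le s_0}],\qquad V_1=\E[s\mathbf 1_{B\cap A}] .
\]
The $m$ constant coordinate vectors and $\bar z/\sqrt m$ are orthonormal in $L^2(g;\C^m)$. Bessel's inequality for $\theta F\mathbf 1_{s\le s_0}$ gives the first of the bounds
\begin{equation}\label{step2}
|a_0|^2+\frac{|a_1|^2}m\le V_0,\qquad N(V_0+V_1)\le(1+\eta)K .
\end{equation}
The second holds because $Ns\le(1+\eta)k$ for $s\le s_1$.

\smallskip
\emph{Step 3: the cost at intermediate values.}
We now use analyticity to prove that
\begin{equation}\label{step3}
|a_1|\le\sqrt{\sigma V_1/\Lambda}+o(1)K .
\end{equation}
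Define $\psi(z)=\pi^{-m}\int_{|z|^2}^\infty\theta(t)e^{-t}dt$. This function is of class $C^{1,1}$, is supported in $B$, and satisfies
\[
0\le\psi\le g,\qquad \bar\partial_j\psi=-z_j\theta g,\qquad |\Lap\psi|\le3R^2g .
\]
Let $\Psi$ be the convex $C^1$ function on $\mathbb R$ that vanishes to the left of $\log s_0$ and whose second derivative is the indicator of $(\log s_0,\log s_1)$. Put $U=\Psi(\log s)$. Off $\{P=0\}$ the function $\log s$ is plurisubharmonic. So $U$ is plurisubharmonic there, and $\Lap U\ge\mathbf 1_A|\bar\partial\log s|^2$. Since $0\le\Psi'\le\Lambda$ and $Ns_0\le1$,
\[
0\le U\le\Lambda\log(1+s/s_0)\le\frac{\Lambda k}{Ns_0}.
\]
In particular $U+\Lambda\log|P|^2\le\Lambda\log(|P|^2+|h|^2/s_0)$ is locally bounded above on $\C^m$. It therefore extends plurisubharmonically across $\{P=0\}$, see~\cite[Chapter~I]{Dem}. Applying $\Lap$ to the extension gives a positive measure, which agrees with $\Lap U$ off $\{P=0\}$. Testing this measure against $\psi$, we obtain
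\begin{align*}
\mathcal I:=\int_A\psi\,|\bar\partial\log s|^2
&\le\int U\Lap\psi+\Lambda\int\psi\,\Lap\log|P|^2\\
&\le\Lambda\Big(\frac{3R^2K}{Ns_0}+\sigma\Big)=\Lambda\,(3\eta^2NK+\sigma).
\end{align*}

Now let $\chi=1-\Psi'(\log s)/\Lambda$. It equals $1$ for $s\le s_0$, equals $0$ for $s\ge s_1$, and is linear in $\log s$ in between. Integration by parts, with $\bar\partial F=0$, gives
\[
\tilde a_1:=\E[\theta\chi\,z^TF]=-\int\chi\sum_jF_j\bar\partial_j\psi
=-\frac1\Lambda\int_A\psi\sum_jF_j\,\bar\partial_j\log s .
\]
The last integral converges absolutely by Cauchy--Schwarz. The set $\{P=0\}$ contributes no boundary term. Indeed, $\chi F$ is bounded, and it is locally Lipschitz off this set. The $t$-neighbourhood of the set has volume $O(t^2)$ in $B$, so cutting it out with a function of gradient $O(1/t)$ produces a term $O(t)$.

By Cauchy--Schwarz and $NV_1\le2K$,
\[
|\tilde a_1|\le\frac{\sqrt{V_1\mathcal I}}\Lambda\le\sqrt{\sigma V_1/\Lambda}+3\eta K .
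\]
Finally, $|\tilde a_1-a_1|\le RV_1/\sqrt{s_0}=\eta NV_1\le2\eta K$. This proves~\eqref{step3}.

\smallskip
\emph{Step 4: adding the two costs.}
Let $\tau=\sigma/(\sigma+m\Lambda)$ and $Q=|c|^2+\omega^2m\tau$. Note that $\tau^2m+(1-\tau)^2\sigma/\Lambda=m\tau$. We apply~\eqref{step3} to the fraction $1-\tau$ of $|a_1|$, and then use Cauchy--Schwarz and~\eqref{step2}:
\begin{align*}
|c||a_0|+\omega|a_1|
&\le|c||a_0|+\omega\tau|a_1|+\omega(1-\tau)\sqrt{\sigma V_1/\Lambda}+o(1)K\\
&\le\sqrt{Q(V_0+V_1)}+o(1)K\\
&\le\sqrt{(1+\eta)QK/N}+o(1)K .
\end{align*}
Substituting in~\eqref{step1} and minimizing over $K\ge0$ gives
\[
\E\Phi\ge-(1+o(1))Q/N-N^{-4}.
\]
The theorem follows from the first relation in~\eqref{scales}.
\end{proof}

\section{Proofs of the speed limit and of its sharpness}

\subsection*{Proof of Theorem~\ref{limit}}

A rule may concentrate its poles on a few directions and contract those quickly. We choose a norm that discounts such directions, and apply Theorem~\ref{key} to the transposed recursion.

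\begin{proof}
We work with~\eqref{model}. We may assume $\Delta>0$, since the estimates are uniform and the case $\Delta=0$ follows on letting $\Delta\downarrow0$. Fix $\eps\in(0,1/4)$, and let $n/m$ be large in terms of $\eps$.

\smallskip
\emph{Step 1: the directions of the poles.}
For a unit vector $\xi\in\C^n$ write $Z=\xi z^T+Z_\perp$, where $z=Z^T\bar\xi$. Then $z$ is standard in $\C^m$ and independent of $Z_\perp$. The polynomial $z\mapsto P(\xi z^T+Z_\perp)$ is almost surely nonzero. Let $\sigma_\xi$ be the value of $\sigma$ on it. For fixed $P$, the Hermitian matrix
\[
S_P=\E_Z\big[(ZZ^H-mI)\log|P(Z)|^2\big]
\]
satisfies $\xi^HS_P\xi=\E_{Z_\perp}\sigma_\xi\ge0$. Moreover $\tr S_P=\sigma(P)\le\deg P$, by Proposition~\ref{degree} in $nm$ variables. Hence $S=\E S_P/m$ satisfies
\begin{equation}\label{S}
S\ge0,\qquad \tr S\le\Delta,\qquad \E\sigma_\xi=m\,\xi^HS\xi .
\end{equation}

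\smallskip
\emph{Step 2: the norm.}
The function $u\mapsto u/(u+L)$ is concave on $[0,\infty)$. It lies below its tangent $\alpha_0+\alpha_1u$ at $u=\Delta/n$, and $\alpha_0,\alpha_1\ge0$. Define
\[
T=(\rho^2+\omega^2\alpha_0+\eps\Theta)I+\omega^2\alpha_1S,\qquad \Gamma=T^{-1},\qquad t=\tr\Gamma .
\]
Then $T\ge\eps\Theta I$ and $\tr T\le(1+\eps)n\Theta$. Consequently
\begin{equation}\label{Gamma}
t\ge\frac{n^2}{\tr T}\ge\frac n{(1+\eps)\Theta},\qquad \|\Gamma\|\le\frac1{\eps\Theta}\le\frac{2t}{\eps n}.
\end{equation}
We use the norm $|y|_\Gamma^2=y^H\Gamma y$. Fix $y$ with $|y|_\Gamma=1$, and write $\Gamma y=b\,\xi$ with $b>0$ and $|\xi|=1$. Then
\begin{equation}\label{b}
b^2\,\xi^HT\xi=1,\qquad b^2\le\|\Gamma\| .
\end{equation}
Put $F=b\,G^Ty$ and $x=X^T\bar\xi=c+\omega z$, where $c=\rho Y^T\bar\xi$. Then $M^Ty=y-XF/b$ and $y^H\Gamma M^Ty=1-x^TF$.

Let $\Gamma'$ be the Hermitian matrix for which $v^H\Gamma'v$ is the squared $\Gamma$-distance from $v$ to the span of $y$ and $\xi$. Then $0\le\Gamma'\le\Gamma$, and $\Gamma-\Gamma'$ has rank at most $2$. Let $\kappa$ be the least eigenvalue of $X^H\Gamma'X$. Pythagoras' theorem gives
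\begin{equation}\label{pyth}
|M^Ty|_\Gamma^2\ge|1-x^TF|^2+\frac\kappa{b^2}|F|^2 .
\end{equation}
Since $\Gamma'\xi=0$, the number $\kappa$ is a function of $(I-\xi\xi^H)X$. So it is determined by $(Y,Z_\perp)$, and it is independent of $x$.

\smallskip
\emph{Step 3: small values of $\kappa$ are negligible.}
Let $\Omega$ be the event $\kappa\ge(1-\eps)t$. For a unit vector $f\in\C^m$, the variable $f^HX^H\Gamma'Xf$ is a sum of independent exponential variables whose means are the eigenvalues of $\Gamma'$. By Bernstein's inequality and~\eqref{Gamma}, it differs from $\tr\Gamma'$ by more than $\eps t/4$ with probability at most $2e^{-c_\eps n}$, where $c_\eps>0$.

The unit sphere of $\C^m$ has a $1/4$-net of at most $9^{2m}$ points, and the norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on this net. (For these tools see~\cite[Chapters~2 and~4]{Ver}.) Also $\tr\Gamma'\ge t-2\|\Gamma\|\ge(1-\eps/2)t$. Hence
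\[
\mathbb P(\Omega^c)\le2\cdot9^{2m}e^{-c_\eps n}\le e^{-c_\eps n/2}.
\]

At least $n/2$ eigenvalues of $T$ are at most $3\Theta$. So at least $n/2-2\ge2m$ eigenvalues of $\Gamma'$ are at least $1/(3\Theta)$. It follows that $X^H\Gamma'X\ge X_0^HX_0/(3\Theta)$ for a standard $2m\times m$ matrix $X_0$. The inverse of this complex Wishart matrix has mean $\E(X_0^HX_0)^{-1}=I/m$. Therefore $\E[b^2/\kappa]\le3\Theta b^2\le3/\eps$. We now use~\eqref{trivial}, \eqref{pyth}, the bound $\log(1+u)\le\sqrt u$, and Cauchy--Schwarz:
\begin{equation}\label{bad}
\E\big[\mathbf 1_{\Omega^c}\log|M^Ty|_\Gamma^2\big]\ge-\big(3m\,\mathbb P(\Omega^c)/\eps\big)^{1/2}\ge-n^{-4}.
\end{equation}

\smallskip
\emph{Step 4: the main term.}
Let $N=(1-\eps)t/b^2$. By~\eqref{Gamma} and~\eqref{b} we have $N\ge\eps n/4$, so $N\ge C_\eps m$ and $\log(N/m)\ge L/(1+\eps)$. Condition on $(Y,h,P,Z_\perp)$. This fixes $c$ and $\kappa$, leaves $z$ standard, and makes $F$ a function of $z$ of the kind considered in Theorem~\ref{key}. On $\Omega$, that theorem and~\eqref{pyth} bound the conditional expectation of $\log|M^Ty|_\Gamma^2$ from below by
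\[
-\frac{(1+\eps)^2}N\Big(|c|^2+\omega^2(\alpha_0m+\alpha_1\sigma_\xi)\Big)-N^{-4}.
\]
This quantity is negative, so its integral over $\Omega$ is at least its full expectation. By $\E|c|^2=\rho^2m$ and~\eqref{S}, the bracket has expectation at most $m\,\xi^HT\xi=m/b^2$. Adding~\eqref{bad} and using~\eqref{Gamma}, we obtain
\[
\E\log|M^Ty|_\Gamma^2\ge-\frac{(1+\eps)^2m}{(1-\eps)t}-\frac1{n^3}
\ge-\frac{(1+\eps)^3}{1-\eps}\,\frac{m\Theta}n-\frac1{n^3}.
\]
This holds for every $y$ with $|y|_\Gamma=1$. Since $\eps$ is arbitrary, Proposition~\ref{onestep}(1) gives the theorem.
\end{proof}

\subsection*{Proofs of Theorem~\ref{attain} and Proposition~\ref{simple}}

\begin{proof}[Proof of Theorem~\ref{attain}]
In the notation of~\eqref{model}, a component of~\eqref{kostlan} is
\[
G=\frac1n\Big(\rho\overline Y+\omega\gamma\delta\,\frac{\nabla P(Z)}{P(Z)}\Big).
\]
We treat the gain $\rho\overline Y/n$ at the same time, as the case $\gamma=0$.

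The law of $P$ is invariant under the unitary group of $\C^{nm}$. Rotating $Z$ to the first coordinate axis and reading off the coefficients, we find
\begin{equation}\label{logder}
\delta\,\frac{\nabla P(Z)}{P(Z)}=q\overline Z+\sqrt{q\delta}\;\frac\Xi\zeta,\qquad q=\frac{nm}{\tr Z^HZ}.
\end{equation}
Here, given $(Y,Z)$, the scalar $\zeta$ is standard, and $\Xi$ is the orthogonal projection of an independent standard matrix onto a hyperplane. In particular $\zeta$ is independent of $(Y,Z,\Xi)$, and $\E\log^+\|G\|<\infty$. For a unit vector $v$ we get $Mv=v'+v''/\zeta$, where
\[
v'=v-\frac1n(\rho\overline Y+\omega\gamma q\overline Z)X^Tv,\qquad
v''=-\frac{\omega\gamma\sqrt{q\delta}}n\,\Xi X^Tv .
\]
Since $\Xi$ is conditionally centred, \eqref{ab} applies.

Put $\vartheta=\rho^2+\omega^2\gamma$. The matrix $\E[q\overline ZZ^T]$ is scalar and has trace $nm$, so
\[
\E\big[(\rho\overline Y+\omega\gamma q\overline Z)X^T\big]=m\vartheta I .
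\]
For real $a,b$, Wick's formula gives
\[
\E\big|(a\overline Y+b\overline Z)X^Tv\big|^2=mn(a^2+b^2)+m^2(a\rho+b\omega)^2,
\]
which is $(1+o(1))mn(a^2+b^2)$. The factor $q$ does not affect this to first order. Indeed $\|q-1\|_{L^4}=o(1)$, and the $L^4$ norm of a quadratic polynomial in Gaussian variables is at most $3$ times its $L^2$ norm~\cite[Chapter~5]{Jan}. By H\"older's inequality, $(q-1)\overline ZX^Tv$ has $L^2$ norm $o(\sqrt{mn})$. In the same way $\E[q|X^Tv|^2]=(1+o(1))m$. Therefore
\[
\alpha=1-\frac mn\big(2\vartheta-(1+o(1))(\rho^2+\omega^2\gamma^2)\big),
\]
and $\beta/\alpha\le um/n$ for a number $u=(1+o(1))\omega^2\gamma^2\delta$.

From the definition of $J$ we have $J(um/n)\le\frac mn(uL+J(u))$. If $\gamma=0$, then $u=0$. Otherwise $\gamma\delta\le1/L$ and, because $\delta\le1$, also $1/(1+L)\le\gamma\le\vartheta$. So $u\le2\gamma/L$ and
\[
J(u)\le\frac{2\gamma}L\big(1+\log(1+L+L^2)\big)=o(1)\vartheta .
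\]
In both cases $\gamma^2(1+\delta L)=\gamma$. Hence~\eqref{ab} yields
\begin{align*}
\E\log|Mv|^2&\le-\frac mn\big(2\vartheta-\rho^2-\omega^2\gamma^2(1+\delta L)-o(1)\vartheta\big)\\
&=-(1-o(1))\frac{m\vartheta}n .
\end{align*}

We conclude with Proposition~\ref{onestep}(2). The case $\gamma=0$ gives the first assertion. In case (1), $\delta=(1+o(1))n/\Delta$, so $\vartheta=(1+o(1))\Theta$. In case (2) we average the one-step bounds of the two gains, and the average of $\vartheta$ is
\[
\rho^2+\omega^2\frac\Delta{n(1+L)}\ge\frac L{1+L}\,\Theta .
\]
In both cases the mean degree of the denominator is at most $m\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{simple}]
Let $v$ be a unit vector. Our choice of $\mu$ gives $J((1+o(1))\mu^2)=(1+o(1))\mu/n$.

(1) Put $w=\overline Y/|Y|$ and $\zeta=X^Tw$, so that $G=\mu w/\zeta$. Split $v=v_\parallel+v_\perp$ along $w$ and its orthogonal complement. Then
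\[
Mv=(v-\mu v_\parallel)-\mu\,(X^Tv_\perp)\,w/\zeta .
\]
Given $Y$, the variable $\zeta$ is standard and independent of the centred Gaussian $X^Tv_\perp$. So~\eqref{ab} applies, with $\alpha=1-(2\mu-\mu^2)/n$ and $\beta\le\mu^2$. It gives $\E\log|Mv|^2\le-(1-o(1))\mu/n$.

(2) Write $X=(x_1,\dots,x_n)^T$. Then
\[
(Mv)_i=(1-\mu)v_i-\mu\sum_{j\ne i}v_jx_j/x_i .
\]
The average of $|Mv|^2$ over the phases of the $x_j$ is
\[
(1-\mu)^2+\mu^2\sum_i\frac{u_i}{|x_i|^2},\qquad u_i=\sum_{j\ne i}|v_j|^2|x_j|^2 .
\]
Each $u_i$ is independent of $x_i$ and has mean at most $1$. By Jensen's inequality, the subadditivity of $\log(1+\cdot)$, and~\eqref{J},
\[
\E\log|Mv|^2\le2\log(1-\mu)+nJ\big(\mu^2/(1-\mu)^2\big)=-(1-o(1))\mu .
\]
In both cases Proposition~\ref{onestep}(2) completes the proof.
\end{proof}

\end{document}
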